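# Polynomial-Time Approachability in Unknown Finite Games under Hidden Opponent Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Blackwell approachability in a finite game that the learner does not know. The learner observes its own action and its own $d$-dimensional payoff, but never the opponent's action. In a known game the convergence rate is $T^{-1/2}$, whereas the efficient strategy of Mannor, Perchet and Stoltz (2014) for unknown games has rate $T^{-1/4}$. We determine the optimal exponent, allowing any polynomial dependence on the numbers of actions. With unlimited computation it is $1/2$. For polynomial-time learners it is exactly $1/(1+\min\{d,3\})$, assuming pseudorandom functions in $\mathrm{NC}^1$. Hence $T^{-1/4}$ is the best efficient rate from three objectives onward. The lower bound holds for deterministic payoffs and an oblivious opponent, and it disappears if the opponent's actions are revealed. Its proof views hidden actions through the laws they induce, as Sun and Wang do for hidden Byzantine attacks. The same construction shows that no polynomial-time learner has Nash-value regret $\mathrm{poly}\cdot T^{1-\eta}$ in linear Markov games with hidden opponent actions.

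## 1 Introduction

Blackwell's theorem [2] is the basic tool for online learning with several objectives. It characterizes the convex sets toward which a player can steer its average vector payoff, and it gives a strategy with rate $T^{-1/2}$. That strategy solves a projection of the payoff table in every round, so the table must be known.

A deployed learner often knows neither the table nor the other players' moves. Mannor, Perchet and Stoltz [3] began the study of approachability in such *unknown games*. Their efficient strategy runs regret minimization in blocks and converges at rate $T^{-1/4}$. Blackwell's rate was later recovered for learners that see the opponent's actions [4]. For hidden actions, the gap between $1/4$ and $1/2$ has to our knowledge remained open, even in finite games.

We close this gap. In a related setting, Sun and Wang [1] show that a hidden attacker is exactly equivalent to a selector from the convex hull of the outcome laws it can induce. Their learner therefore works with halfspace certificates and never estimates the vertices of the hull. We use the same equivalence on the opponent's side: since the vertices are never exposed, they can store a cryptographic key.

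The results answer three questions.

**How much can a few hidden actions express?** We show that a large family of payoff constraints can be realized exactly by mixtures of a few hidden actions, provided the constraints have nonnegative certificates over a short common list of functions. The resulting game is deterministic, and its feedback reveals the constraint being played but not its certificate.

**What can efficient learners not achieve?** Under a standard cryptographic assumption, no polynomial-time learner beats exponent $1/4$ with three or more objectives, or $1/3$ with two. In linear Markov games, the same obstruction excludes every polynomial rate of convergence to the Nash value.

**Which rates are attainable?** Both exponents are attained in polynomial time from the learner's own payoffs. Exponent $1/2$ is attained in exponential time. Measured by the exponent, hiding the opponent's actions has no statistical cost and a definite computational cost.

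### 1.1 Related Work

**Approachability in unknown games.** The closest work is [3]. It allows arbitrary bounded payoff sequences, proves its rate under full monitoring, and treats payoff-only feedback by estimation. Yu, Tian, Zhang and Sra [4] obtain rate $\widetilde O(T^{-1/2})$ in unknown Markov games with observed opponent actions. Opportunistic approachability [5] instead hides the set from which the opponent plays. For that problem, Marinov et al. [6] obtain $T^{-1/4}$ efficiently and $T^{-1/3}$ inefficiently. Their learner observes the opponent's action exactly, so our lower bound does not apply to it.

**Hidden opponents and computational gaps.** For scalar rewards in tabular Markov games, Tian et al. [7] give an efficient learner with regret $\widetilde O(T^{2/3})$. The learners of [8, 1, 9] attain $\widetilde O(\sqrt T)$ without a polynomial running-time guarantee. Our bounds do not concern that tabular question. With linear features and observed actions, $\widetilde O(\sqrt T)$ is efficiently attainable [10]. Earlier hardness results address external regret in Markov games [11] and single-agent learning with linear value functions [12]. Cryptographic hardness of learning formulas goes back to Kearns and Valiant [13].

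**Extended formulations.** Our construction borrows several tools. Yannakakis [14] showed that nonnegative factorizations of slack matrices yield small lifted polytopes. Hrubeš [15] related such factorizations to formula size through the Karchmer–Wigderson game [16]. Folding arguments appear in [15, 17]. We also use barycentric spanners [18] and jointly controlled lotteries [19], and our martingale of directions is in the spirit of [19]. The new steps are the exact realization by hidden actions, the particular identity of Lemma B.1, and the reduction that combines them.

## 2 Unknown Finite Games

### 2.1 Model and Approachability Benchmark

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\Delta_n$ be the simplex in $\mathbb R^n$. The learner has $A\ge2$ actions and the opponent has $B$. Each pair $(a,b)$ has a payoff law $P(\cdot\mid a,b)$ on $\mathbb B$. Its mean $r(a,b)$ is extended bilinearly to mixed actions. The game is *deterministic* if every payoff law is a point mass.

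In round $t$ the players choose $a_t$ and $b_t$ simultaneously, and $u_t\sim P(\cdot\mid a_t,b_t)$. The learner observes only $(a_t,u_t)$. The opponent may know the game and the entire past. Write $\bar u_T=\frac1T\sum_tu_t$ and
$$
\operatorname{val}(\lambda)=\min_{p\in\Delta_A}\max_{b\in[B]}\langle\lambda,r(p,b)\rangle .
$$

A closed convex set $C$ is *approachable* if for every $q\in\Delta_B$ some $p\in\Delta_A$ has $r(p,q)\in C$. By minimax and separation [2], this is equivalent to
$$
\operatorname{val}(\lambda)\le\sup_{c\in C}\langle\lambda,c\rangle\qquad\text{for all }\lambda\in\mathbb R^d. \tag{1}
$$
For the negative orthant $\mathbb R^d_-$, condition (1) says that $\operatorname{val}(\mu)\le0$ for all $\mu\in\Delta_d$.

### 2.2 Convergence Exponents

Fix $d$. The learner is given $A$, $B$, $T$ and a linear optimization oracle for $C\cap\mathbb B$. It *attains exponent* $\beta$ if, for one fixed polynomial,
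$$
\mathbb E\operatorname{dist}(\bar u_T,C)\le\operatorname{poly}(A,B,\log T)\,T^{-\beta} \tag{2}
$$
for every game, every approachable $C$, and every opponent. It is *efficient* if it runs in time polynomial in $A$, $B$ and $T$. In upper bounds we count arithmetic operations.

Our lower bounds are conditional on the following assumption.

**Assumption 2.1 (Pseudorandom functions in $\mathrm{NC}^1$).** There are an integer $c_0\ge1$ and keyed families $f_\theta:\{0,1\}^n\to\{\pm1\}$ with two properties. Each $f_\theta$ has a De Morgan formula with at most $n^{c_0}$ leaves. For a random key, no probabilistic polynomial-time oracle algorithm distinguishes $f_\theta$ from a uniformly random function with non-negligible advantage.

Naor and Reingold [20] construct such families from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

**Theorem 2.2 (Optimal exponents).** For every $d\ge1$, the largest attainable exponent is $1/2$. Under Assumption 2.1, the largest exponent attainable by an efficient learner is
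$$
\frac1{1+\min\{d,3\}} .
$$

Theorem 2.2 follows from Theorems 4.1 and 5.1. The upper bounds use the standard reduction to scalar games [21, 22], applied in stages as in [3, 6].

**Proposition 2.3 (Direction decomposition).** Divide the rounds into stages of length $m\le T$, the last possibly shorter. There is an efficient rule that chooses $\lambda_t\in\mathbb B$, fixed at the start of each stage, such that pathwise
$$
T\operatorname{dist}(\bar u_T,C)\le3\sqrt{mT}+\sum_{t=1}^T\bigl\{\langle\lambda_t,u_t\rangle-\operatorname{val}(\lambda_t)\bigr\}. \tag{3}
$$

*Proof.* The set $C\cap\mathbb B$ is approachable, so its support function $h$ dominates $\operatorname{val}$. Run projected gradient ascent on $\mathbb B$ from the origin, with one objective $\sum_{t\in\text{stage}}\{\langle\lambda,u_t\rangle-h(\lambda)\}$ per stage. These objectives are concave and $2m$-Lipschitz, so the regret is at most $2m\sqrt{\lceil T/m\rceil}\le3\sqrt{mT}$ [23]. The maximum of their sum over $\mathbb B$ is $T\operatorname{dist}(\bar u_T,C\cap\mathbb B)$. ∎

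## 3 Structure of Hidden-Action Games

### 3.1 Exact public-law reduction

Suppose the opponent draws $b_t\sim q_t$ with fresh randomness. The learner then faces the tuple of laws
$$
\Bigl(\sum_bq_t(b)\,P(\cdot\mid a,b)\Bigr)_{a\in[A]} . \tag{4}
$$
Every point in the convex hull of the $B$ pure tuples arises in this way. The law of the learner's transcript depends on the game and on $(q_t)$ only through the selected points. This is the blind-attacker reduction of [1] at horizon one, and it holds unchanged for vector payoffs.

A simulator that can sample from (4) therefore has no need to know the game.

### 3.2 Sufficiency of few hidden actions

Fix positive integers $d,R,K,L$, with $L$ a power of two. A *form* is a function on $\Delta_d\times\mathbb R^R$ given by
$$
\Phi(\mu,\phi)=\sum_{i=1}^d\mu_i\Bigl(c_{i0}+\sum_{\nu=1}^Rc_{i\nu}\phi_\nu\Bigr),
$$
where all coefficients are multiples of $1/(4L)$ in $[-K,K]$. It represents the loss in direction $\mu$ when the learner plays the vector $\phi$.

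**Definition 3.1 (Certified form).** Fix $\mathcal D\subseteq\Delta_d$ and a reference map $\phi^\circ:\mathcal D\to[-1,1]^R$. Let $\mathcal I$ be the set of coordinates of $\phi^\circ$ that are nonnegative throughout $\mathcal D$. A form $\Phi$ is *certified* if
$$
\Phi(\mu,\phi^\circ(\mu))=-\sum_{\nu\in\mathcal I}\alpha_\nu\phi^\circ_\nu(\mu)\qquad\text{for all }\mu\in\mathcal D,
$$
for some multiples $\alpha_\nu\in[0,K]$ of $1/(4L)$.

Let $\Lambda$ be the least power of two that is at least $3dKR$, and set
$$
k=\log_2(4L\Lambda),\qquad Q=4d(k+1),\qquad \gamma=\frac1{10dRk\Lambda^2},\qquad\bar\gamma=\frac\gamma{d(k+1)} .
$$
A learner action $a$ consists of a *label* $\phi_a\in\{\pm Re_\nu:\nu\in[R]\}$ and a *ticket* in $\mathbb Z_Q$.

Every form, certified or not, defines a payoff law $\mathsf P_\Phi(\cdot\mid a)$ as follows. Draw $(i,l)$ uniformly from $[d]\times\{0,\dots,k\}$. Draw a sign $\xi$ with mean $\gamma\,\Phi(e_i,\phi_a)\mathbf 1\{l=0\}$, a number in $[-\frac12,\frac12]$. Output $u=\xi2^{-l}e_i$. Under this law,
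$$
\mathbb E\langle\mu,u\rangle=\bar\gamma\,\Phi(\mu,\phi_a). \tag{5}
$$

**Theorem 3.2 (Realization by hidden actions).** For every $(\mathcal D,\phi^\circ)$ there is a deterministic game with the $A=2RQ$ learner actions above and $B=10dRkQ$ opponent actions such that:

1. $\operatorname{val}(\mu)\le0$ for every $\mu\in\mathcal D$;
2. for every certified form $\Phi$, some mixed action of the opponent induces exactly the laws $\mathsf P_\Phi(\cdot\mid a)$, for all $a$ simultaneously.

The numbers $A$, $B$ and $1/\bar\gamma$ are at most $720\,d^4K^2R^3k^2$.

The game depends on $\phi^\circ$, but its size and the laws $\mathsf P_\Phi$ do not. The proof is in Appendix A.

## 4 What Efficient Learners Cannot Approach

### 4.1 Why Finiteness Does Not Give an Efficient Learner

We first describe the construction informally for $d=3$. The opponent runs a random walk with step $\delta$ in $\Delta_3$. The endpoint of the walk is the direction in which the learner will be judged. Since the walk is a martingale, each payoff is judged on average in the current direction.

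The walk visits about $\delta^{-2}$ sites, up to a logarithm. At each new site the opponent poses a question with a one-bit answer. A wrong answer costs about $\delta$ per round, and the two possible answers are indistinguishable for $\delta^{-2}$ rounds. Each question is a noisy analogue of the two-instance construction in [1]. The learner thus stays at distance about $\delta$ for $T=\delta^{-4}$ rounds.

Using one opponent action per question would make $B$ of order $\sqrt T$, which says nothing against (2). We instead take the answers from a pseudorandom function and certify all questions over one short list. Theorem 3.2 then gives a game whose size is an arbitrarily small power of $T$.

### 4.2 Lower Bounds under Hidden Actions

**Theorem 4.1 (Efficient approachability).** Suppose Assumption 2.1 holds, and let $d\ge2$. No efficient learner attains an exponent larger than $1/(1+\min\{d,3\})$. This holds already for deterministic games, oblivious opponents, and $C=\mathbb R^d_-$.

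When the direction is supplied as a state, it need not move slowly, and the obstruction becomes stronger. A *one-step linear game* has known features $\psi(z,a,b)\in\mathbb R^{d_{\rm lin}}$ with $\|\psi\|_1\le1$, and an unknown parameter $\vartheta\in[-1,1]^{d_{\rm lin}}$. The learner sees the state $z_t$, plays $a_t$, and observes only its loss $\langle\psi(z_t,a_t,b_t),\vartheta\rangle$. Its *Nash-value regret* is its total loss minus the sum of the minimax values of the visited states.

**Theorem 4.2 (Linear Markov games).** Suppose Assumption 2.1 holds, and let $\eta>0$. No learner running in time $\operatorname{poly}(d_{\rm lin},A,B,T)$ has expected Nash-value regret at most $\operatorname{poly}(d_{\rm lin},A,B)\,T^{1-\eta}$ in all one-step linear games. This holds already for explicit features, independent uniform states, and a stationary opponent.

If $b_t$ is revealed, the same problem has an efficient learner with regret $\operatorname{poly}(d_{\rm lin})\cdot\widetilde O(\sqrt T)$ [10]. Both theorems are proved in Appendix B.

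## 5 Approachability through Halfspace Certificates

### 5.1 Algorithm

The matching upper bounds are assembled from standard parts. By (3), it suffices to compete in each direction $\lambda$ with a mixed action that certifies $\langle\lambda,r(p,b)\rangle\le\operatorname{val}(\lambda)$ for all $b$.

The learner takes $\lambda_t$ from Proposition 2.3 and runs Exp4 [24] on the loss $\langle\lambda_t,u_t\rangle$. We use three classes of experts.

**Candidate games.** Take $m=1$. There is one expert for each $A\times B$ table with entries in a $1/T$-net of $\mathbb B$. It recommends a minimax action for its table in direction $\lambda_t$.

**Actions tied to stages.** Take $m=\min\{T,\lceil\sqrt{TA\ln A}\rceil\}$. The experts are the pure actions, and Exp4 restarts at each stage. This is the block scheme of [3] with a bandit learner inside.

**Actions tied to directions.** For $d\le2$, take $m=1$ and $M$ equally spaced unit vectors. Use $M=2$ if $d=1$, and $M=\lceil(T/(A\ln A))^{1/3}\rceil$ if $d=2$. An expert assigns an action to each of these vectors, and recommends the action of the vector closest in angle to $\lambda_t$.

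### 5.2 Convergence Guarantee

**Theorem 5.1 (Attainable rates).** Let $C$ be approachable. The following bounds on $\mathbb E\operatorname{dist}(\bar u_T,C)$ hold against every opponent.

1. Candidate games give $8A\sqrt{Bd\ln(3T)/T}$.
2. Actions tied to stages give $11(A\ln A/T)^{1/4}$, efficiently.
3. For $d\le2$, actions tied to directions give $O\bigl((A\ln A/T)^{1/(d+1)}\bigr)$, efficiently.
4. If the game is deterministic and $b_t$ is revealed after each round, an efficient learner achieves $3/\sqrt T+2AB/T$.

No learner attains an exponent larger than $1/2$.

Part 4 applies to the hard games of Theorem 4.1. Their difficulty is therefore caused by hiding $b_t$.

### 5.3 Comparison with the Closest Guarantees

Table 1 lists the rates for $d\ge3$, omitting logarithms and polynomial factors in the game size.

| Work | Game | Feedback | Rate | Efficient |
|---|---|---|---|---|
| Blackwell [2] | known | own payoff | $T^{-1/2}$ | yes |
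| Yu et al. [4] | unknown, finite | own payoff and $b_t$ | $T^{-1/2}$ | yes |
| Mannor et al. [3] | unknown | payoffs of all actions | $T^{-1/4}$ | yes |
| Marinov et al. [6] | unknown opponent set | opponent's action | $T^{-1/3}$ | no |
| This work | unknown, finite | own payoff | $T^{-1/2}$, optimal exponent | no |
| This work | unknown, finite | own payoff | $T^{-1/4}$, optimal efficient exponent under Assumption 2.1 | yes |

*Table 1: Rates of approachability under different information.*

## 6 Conclusion

We determined the statistical and polynomial-time exponents of approachability in unknown finite games with hidden opponent actions. They agree for one objective and differ for two or more. The separation arises because the learner sees only selected points of a convex hull, and these can be pseudorandom even when the hull has few vertices.

The lower bounds rest on Assumption 2.1, and we do not know whether one-way functions alone suffice. We have also not optimized the dependence of the $T^{-1/2}$ bound on $A$, $B$ and $d$.

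## Appendix A: Proofs for Section 3

**Proof of Theorem 3.2.**

*Step 1: few generating matrices.* Since $\|\phi^\circ(\mu)\|_1\le R$, some distribution $p^\circ(\mu)$ on labels has mean $\phi^\circ(\mu)$. Consider $d\times2R$ matrices whose columns are indexed by labels. Call such a matrix $X$ *safe* if $\mu^\top Xp^\circ(\mu)\le0$ for all $\mu\in\mathcal D$.

For a form $\Phi$, put $M_\Phi(i,\phi)=\Phi(e_i,\phi)$. Because $\Phi$ is linear in $\mu$ and affine in $\phi$,
$$
\mu^\top M_\Phi\,p^\circ(\mu)=\Phi(\mu,\phi^\circ(\mu)).
$$
For $\nu\in\mathcal I$, the matrix $Y_\nu(i,\phi)=-\phi_\nu$ is safe. For each certified $\Phi$, fix a certificate $\alpha$ and put
$$
Z_\Phi=M_\Phi-\sum_{\nu\in\mathcal I}\alpha_\nu Y_\nu .
$$
Definition 3.1 gives $\mu^\top Z_\Phi\,p^\circ(\mu)=0$ on $\mathcal D$. Hence both $Z_\Phi$ and $-Z_\Phi$ are safe.

There are finitely many matrices $Z_\Phi$. Among them choose a basis of their span with maximal absolute determinant, computed in fixed coordinates on that span. The basis has at most $2dR$ elements. By Cramer's rule, every $Z_\Phi$ has coefficients in $[-1,1]$ in this basis.

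Call the basis elements, their negatives, and the $Y_\nu$ *generators*. There are at most $4dR+R$ of them, and all are safe. Every certified $M_\Phi$ is a nonnegative combination of generators with total weight at most $2dR+KR\le\Lambda$. The entries of the generators and of $M_\Phi$ are multiples of $1/(4L)$, with absolute value at most $3KR\le\Lambda$.

*Step 2: small integer entries.* For an array $W(i,\phi,l)$ with layers $l=0,\dots,k$, define the matrix
$$
\operatorname{ev}(W)=\sum_{l=0}^k2^{-l}W(\cdot,\cdot,l).
$$
If $X$ is a generator, the entries of $X/\Lambda$ are multiples of $2^{-k}$ in $[-1,1]$. Binary expansion gives an array $W_X$ with entries in $\{-1,0,1\}$ and $\operatorname{ev}(W_X)=X/\Lambda$.

Let $\mathcal W$ list the arrays $W_X$, the zero array, and the *carry arrays*
$$
\pm(e_{i,\phi,l}-2e_{i,\phi,l+1}),\qquad 0\le l<k .
$$
Carry arrays evaluate to zero, so $\operatorname{ev}(W)$ is safe for every $W\in\mathcal W$. The list has at most $4dR+R+1+4dRk\le10dRk$ members. Pad it with zero arrays to exactly $10dRk$.

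*Step 3: erasing the certificate.* Fix a certified $\Phi$, and write $M_\Phi=\sum_Xc_XX$ as in Step 1. Let $W^\ast$ have layer zero equal to $M_\Phi/\Lambda$ and all other layers zero. The difference $V=W^\ast-\sum_Xc_XW_X$ satisfies $\operatorname{ev}(V)=0$. Its entries are at most $1+\Lambda\le2\Lambda$ in absolute value.

Fix $(i,\phi)$ and abbreviate $V_l=V(i,\phi,l)$. Set $\chi_k=0$, and set $\chi_{l-1}=(\chi_l-V_l)/2$ for $l=k,\dots,0$. By induction $|\chi_l|\le2\Lambda$. Moreover, $\chi_{-1}=-\frac12\sum_l2^{-l}V_l=0$. Since $V_l=\chi_l-2\chi_{l-1}$,
$$
V(i,\phi,\cdot)=\sum_{l=0}^{k-1}\chi_l\,(e_l-2e_{l+1}).
$$

Thus $W^\ast$ is a nonnegative combination of members of $\mathcal W$ with total weight at most $\Lambda+4dRk\Lambda\le5dRk\Lambda$. Divide the weights by $5dRk\Lambda$ and put the remaining mass on the zero array. This gives a distribution on $\mathcal W$ whose mean has layer zero equal to $2\gamma M_\Phi$ and all other layers zero.

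*Step 4: the game.* An opponent action is a pair $(W,\zeta')\in\mathcal W\times\mathbb Z_Q$. Fix a bijection from $\mathbb Z_Q$ to $[d]\times\{0,\dots,k\}\times[4]$. If the learner plays $(\phi,\zeta)$, let $(i,l,o)$ be the image of $\zeta+\zeta'$. The payoff is $2^{-l}e_i$ if $o\le2+W(i,\phi,l)$, and $-2^{-l}e_i$ otherwise.

Suppose either ticket is uniform and independent of everything else. Then $(i,l,o)$ is uniform. Given $(W,\phi,i,l)$, the sign has mean $W(i,\phi,l)/2$.

For claim 1, the learner draws its label from $p^\circ(\mu)$ and its ticket uniformly. Against any $(W,\zeta')$, its expected loss in direction $\mu$ is
$$
\frac{\mu^\top\operatorname{ev}(W)\,p^\circ(\mu)}{2d(k+1)}\le0 .
$$

For claim 2, the opponent draws $W$ from the distribution of Step 3 and its ticket uniformly. Given $(i,l)$, the sign then has mean $\gamma M_\Phi(i,\phi)\mathbf 1\{l=0\}$. This is the law $\mathsf P_\Phi$.

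The size bounds follow from $\Lambda\le6dKR$ and $k+1\le2k$. ∎

## Appendix B: Proofs for Section 4

Write $\operatorname{Ham}(z,v)$ for the number of positions at which two words differ. The first lemma certifies that a direction is penalized when its digits differ from those of a site. The second certifies that this penalty covers a wrong answer.

### B.1 Folded digits

Fix integers $n\ge2$ and $J\ge1$, and put $\delta=n^{-J}$. A *scalar site* is an odd multiple of $\delta/2$ in $[0,1]$. For $j\in[J]$ and $v\in\{0,\dots,n-1\}$, define
$$
I_{j,v}=[vn^{-j},(v+1)n^{-j}],\qquad F_j(x)=\operatorname{dist}(x,2n^{-j}\mathbb Z).
$$
The map $F_j$ is $1$-Lipschitz. On $I_{j,v}$ it agrees with an affine map $F_{j,v}$ of slope $(-1)^v$.

For $x\in[0,1]$, set $x^{[0]}=x$ and $x^{[j]}=F_j(x^{[j-1]})\in[0,n^{-j}]$. The digit $z_j(x)$ is the least $v$ with $x^{[j-1]}\in I_{j,v}$. Put
$$
z(x)=(z_j(x))_{j\le J},\qquad g_{j,v}(x)=\operatorname{sgn}(z_j(x)-v),\qquad\tau_j(x)=(-1)^{z_1(x)+\dots+z_{j-1}(x)},
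$$
with $\operatorname{sgn}0=0$.

If $\omega$ is a scalar site, every $\omega^{[j]}$ is an odd multiple of $\delta/2$. In particular, $\omega^{[J]}=\delta/2$. Each $F_{j,v}$ is injective, so $z(\omega)$ determines $\omega$.

**Lemma B.1 (Folding certificate).** There is a list of at most $4J^2n^2$ functions $[0,1]\to[0,1]$ with the following property. For every scalar site $\omega$, the function
$$
x\longmapsto(x-\omega)\sum_{j=1}^J3^{J-j}\tau_j(\omega)\,g_{j,z_j(\omega)}(x)-\frac\delta2\operatorname{Ham}(z(x),z(\omega)) \tag{6}
$$
is a linear combination of the list whose coefficients are multiples of $\delta/2$ in $[0,4\cdot3^J]$.

*Proof.* Define
$$
D_{j,v}(x)=\operatorname{dist}(x^{[j-1]},I_{j,v}),\qquad E_{j,v}(x)=(F_j-F_{j,v})(x^{[j-1]}).
$$
The map $F_j-F_{j,v}$ is $2$-Lipschitz and vanishes on $I_{j,v}$. Hence $|E_{j,v}|\le2D_{j,v}$. The list consists of the functions
$$
D_{j,v},\qquad\mathbf 1\{g_{j,v}=1\},\qquad\mathbf 1\{g_{j,v}=-1\},\qquad\tfrac14\bigl(2D_{i,v}\pm g_{j,v'}E_{i,v}\bigr)\quad(i<j).
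$$
All take values in $[0,1]$, and there are at most $3Jn+J^2n^2$ of them.

Fix $\omega$. Put $v_j=z_j(\omega)$ and $\tau_j=\tau_j(\omega)$, and write $g_j,D_j,E_j$ for the functions with index $(j,v_j)$. The differences $t_j=x^{[j]}-\omega^{[j]}$ satisfy $t_j=(-1)^{v_j}t_{j-1}+E_j$. Therefore
$$
\tau_jt_{j-1}=x-\omega+\sum_{i<j}\tau_{i+1}E_i . \tag{7}
$$

Let $\rho_j^+$ and $\rho_j^-$ be the distances from $\omega^{[j-1]}$ to the right and left endpoints of $I_{j,v_j}$. Both are positive multiples of $\delta/2$. Checking the three values of $g_j$ gives
$$
g_jt_{j-1}=D_j+\rho_j^+\mathbf 1\{g_j=1\}+\rho_j^-\mathbf 1\{g_j=-1\}. \tag{8}
$$
Multiplying (7) by $\tau_jg_j$ and substituting (8) yields
$$
\tau_j(x-\omega)g_j=D_j-2\sum_{i<j}D_i+\sum_\pm\rho_j^\pm\mathbf 1\{g_j=\pm1\}+\sum_{i<j}\bigl(2D_i-\tau_j\tau_{i+1}g_jE_i\bigr).
$$

Sum these identities with weights $3^{J-j}$. We have $3^{J-i}-2\sum_{j>i}3^{J-j}=1$ and $\operatorname{Ham}(z(x),z(\omega))=\sum_j|g_j|$. Hence (6) equals
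$$
\sum_jD_j+\sum_j\sum_\pm\Bigl(3^{J-j}\rho_j^\pm-\frac\delta2\Bigr)\mathbf 1\{g_j=\pm1\}+\sum_{i<j}3^{J-j}\bigl(2D_i-\tau_j\tau_{i+1}g_jE_i\bigr).
$$
This is a combination of the required kind. ∎

### B.2 Formula certificates

The next lemma adapts the argument of [16, 15] to words.

**Lemma B.2 (Formula certificate).** Let $f:\Sigma^w\to\{\pm1\}$ be computed by an AND/OR formula with $S$ leaves, each a predicate of at most one letter. There is a list of at most $(2S+2)w|\Sigma|$ functions $\Sigma^w\to\{0,1\}$ such that, for every word $v$, the function
$$
z\longmapsto\operatorname{Ham}(z,v)-\mathbf 1\{f(z)\ne f(v)\}
$$
is the sum of a sublist.

*Proof.* Take an accepted word and a rejected word, and descend from the root. At an OR gate, move to the first child that is true on the accepted word. At an AND gate, move to the first child that is false on the rejected word. The current node is always true on the first word and false on the second. The two words therefore differ in the letter read by the final leaf.

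Each move depends on only one of the words, so the pairs reaching a given leaf form a rectangle. Taking both orders, we partition $\{(z,v):f(z)\ne f(v)\}$ into at most $2S$ rectangles $U_\ell\times V_\ell$. All pairs in rectangle $\ell$ differ at a common position $j_\ell$. The function in the statement then equals
$$
\sum_j\mathbf 1\{f(z)=f(v),\ z_j\ne v_j\}+\sum_{\ell:\,v\in V_\ell}\ \sum_{j\ne j_\ell}\mathbf 1\{z\in U_\ell,\ z_j\ne v_j\}.
$$
It suffices to list the functions $\mathbf 1\{z\in U,\ z_j\ne c\}$. Here $j\in[w]$, $c\in\Sigma$, and $U$ ranges over $f^{-1}(1)$, $f^{-1}(-1)$ and the sets $U_\ell$. ∎

### B.3 Proof of Theorem 4.1

Appending zero coordinates reduces $d>3$ to $d=3$, so let $d\in\{2,3\}$. Suppose an efficient learner attains exponent $\frac1{d+1}+\eta$ with $\eta>0$.

Let $J$ be a constant, chosen in Step 6. Let $n$ be a power of two that is sufficiently large given $J$. Set
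$$
L=n^J,\qquad\delta=1/L,\qquad T=L^{d+1},\qquad K=4\cdot3^J,\qquad R=n^{c_0+3}.
$$
Then $k=O(\log n)$, so Theorem 3.2 gives
$$
A,\ B,\ 1/\bar\gamma,\ \log T\ \le\ R^4 . \tag{9}
$$
The proof uses the fact that $R$ does not depend on $J$.

*Step 1: the reference map.* Let $\mathcal D=\Delta_d$. For $\mu\in\Delta_d$, let $z(\mu)$ be the concatenation of $z(\mu_1),\dots,z(\mu_{d-1})$. Write its digits in binary and pad with zeros to $n$ bits, so that $f_\theta(z(\mu))$ is defined.

For a key $\theta$, the map $\phi^\circ(\mu)$ has the following coordinates:

- a coordinate $y$, equal to $f_\theta(z(\mu))$;
- coordinates $g_{i,j,v}$, equal to $g_{j,v}(\mu_i)$, for $i<d$;
- the functions of Lemma B.1 evaluated at $\mu_i$, for $i<d$;
- the functions of Lemma B.2 for $f_\theta$, evaluated at $z(\mu)$.

For large $n$ there are at most $R$ coordinates. Pad with zeros to exactly $R$, and let $\mathcal G_\theta$ be the game given by Theorem 3.2. By claim 1 of that theorem and (1), the orthant $\mathbb R^d_-$ is approachable in $\mathcal G_\theta$.

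*Step 2: the questions.* A *site* is a point $\omega\in\Delta_d$ whose first $d-1$ coordinates are scalar sites. There are at most $L^{d-1}$ sites, and $z$ is injective on them. For a site $\omega$ and a sign $\sigma$, define
$$
\Phi_{\omega,\sigma}(\mu,\phi)=\frac\delta4(1-\sigma y)-\sum_{i<d}(\mu_i-\omega_i)\sum_{j=1}^J3^{J-j}\tau_j(\omega_i)\,g_{i,j,z_j(\omega_i)},
$$
where $y$ and $g_{i,j,v}$ now denote coordinates of the argument $\phi$. Using $\sum_i\mu_i=1$, this is a form with parameters $(K,L)$. It does not involve the key. For every $\phi$,
$$
\Phi_{\omega,\sigma}(\omega,\phi)=\frac\delta4(1-\sigma y). \tag{10}
$$

Now take $\sigma=f_\theta(z(\omega))$. Then $-\Phi_{\omega,\sigma}(\mu,\phi^\circ(\mu))$ is the sum over $i<d$ of the expressions (6) at $(\mu_i,\omega_i)$, plus
$$
\frac\delta2\Bigl(\operatorname{Ham}(z(\mu),z(\omega))-\mathbf 1\{f_\theta(z(\mu))\ne f_\theta(z(\omega))\}\Bigr).
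$$
By Lemmas B.1 and B.2, this form is certified. The zero form is also certified.

*Step 3: the experiment.* Let $N=(L/16)^2$, and define a walk $\omega^0,\dots,\omega^N$. Its first $d-1$ coordinates start at $\frac14+\frac\delta2$ and take independent uniform steps $\pm\delta$. The last coordinate is one minus their sum. The walk freezes once one of the first $d-1$ coordinates is at distance $\frac18$ from its start. These coordinates stay in $(0,\frac12)$, so the walk is a martingale on sites.

Given an oracle $f$, run the learner on input $(A,B,T)$ as follows. Call $s\in\{0,\dots,N-1\}$ *active* if $\omega^s$ has not occurred earlier in the walk. For each active $s$ in order, query $\sigma=f(z(\omega^s))$ and generate the next $L^2$ payoffs from $\mathsf P_{\Phi_{\omega^s,\sigma}}$. This uses at most $L^{d-1}L^2=T$ rounds. Generate the remaining payoffs from $\mathsf P_0$. Finally, accept with probability
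$$
\max\{0,\bar u_{T,1},\dots,\bar u_{T,d}\}.
$$
This quantity is at least $\langle\omega^N,\bar u_T\rangle$ and at most $\operatorname{dist}(\bar u_T,\mathbb R^d_-)$.

For constant $J$, the experiment runs in time polynomial in $n$. Its rational probabilities can be sampled with exponentially small error.

*Step 4: a pseudorandom oracle.* Let $f=f_\theta$. By Step 2, every form used is certified. By claim 2 of Theorem 3.2, the transcript has exactly the law of a play of $\mathcal G_\theta$ against a randomized opponent. That opponent ignores the learner's actions, so it is oblivious.

By (2) and (9), the acceptance probability is at most
$$
R^c\,T^{-\frac1{d+1}-\eta}\le R^c\,\delta\,n^{-J\eta}, \tag{11}
$$
where $c$ depends only on the learner.

*Step 5: a random oracle.* Let $f$ be uniformly random. Each active stage then receives a fresh uniform sign.

We first bound the loss within an active stage $s$. Condition on $\omega^0,\dots,\omega^s$ and on everything that happened before the stage. For any action, changing $\sigma$ changes the probability of $\xi=1$ by at most $\gamma\delta R/4$. These probabilities lie in $[\frac14,\frac34]$. The KL divergence per round is therefore at most
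$$
\tfrac{16}3(\gamma\delta R/4)^2=(\gamma\delta R)^2/3 .
$$
The stage has $\delta^{-2}$ rounds. By the chain rule and Pinsker's inequality, its transcript laws under $\sigma=1$ and $\sigma=-1$ are within total variation distance $\gamma R$.

Let $y_t\in[-R,R]$ be the $y$-coordinate of the label played in round $t$ of the stage. Then
$$
\mathbb E[\sigma y_t]=\tfrac12\bigl(\mathbb E[y_t\mid\sigma=1]-\mathbb E[y_t\mid\sigma=-1]\bigr)\le\gamma R^2\le\tfrac12 .
$$
By (5) and (10), $\mathbb E\langle\omega^s,u_t\rangle\ge\bar\gamma\delta/8$ in every round of the stage.

We next pass to the final direction. Let $G_s$ be the total payoff of stage $s$, with $G_s=0$ if $s$ is inactive. The steps proposed after time $s$ are independent of $(\omega^0,\dots,\omega^s,G_s)$. Hence $\mathbb E\langle\omega^N,G_s\rangle=\mathbb E\langle\omega^s,G_s\rangle$. The payoffs drawn from $\mathsf P_0$ have mean zero given the walk. Writing $N_{\rm act}$ for the number of active stages, we get
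$$
\mathbb E\langle\omega^N,\bar u_T\rangle\ge\frac{\bar\gamma\delta}8\cdot\frac{\mathbb EN_{\rm act}}{L^{d-1}} . \tag{12}
$$

It remains to count active stages. By Kolmogorov's inequality, the walk freezes with probability at most $(d-1)N/(L/8)^2\le\frac12$. The expected number of unfrozen times $s<N$ is therefore at least $N/2$.

An unstopped walk is back at its start after $s$ steps with probability at most $(s+1)^{-(d-1)/2}$. Applying the Markov property at the first visit to each site gives
$$
\frac N2\le\mathbb EN_{\rm act}\sum_{s<N}(s+1)^{-(d-1)/2}.
$$
The sum is at most $2\sqrt N$ if $d=2$, and at most $1+\ln N$ if $d=3$. In both cases $\mathbb EN_{\rm act}\ge c'L^{d-1}/\ln L$ for an absolute constant $c'>0$. By (9) and (12), the acceptance probability is at least $\delta R^{-5}$ for large $n$.

*Step 6: the contradiction.* Choose $J$ with $J\eta\ge(c_0+3)(c+5)+1$. Then (11) is at most $\delta R^{-5}/n$. For all large powers of two $n$, the experiment thus distinguishes $f_\theta$ from a random function with advantage at least $\delta R^{-5}/4$. This is an inverse polynomial in $n$, contrary to Assumption 2.1. ∎

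### B.4 Proof of Theorem 4.2

Let the states be $z\in\{0,1\}^n$, and put $d=2n$. Define $\mu(z)\in\Delta_d$ by $\mu(z)_{j,c}=\mathbf 1\{z_j=c\}/n$ for $j\in[n]$ and $c\in\{0,1\}$. Let $\mathcal D$ be the set of these points.

The map $\phi^\circ(\mu(z))$ consists of $y=f_\theta(z)$ and the list from Lemma B.2, padded to $R=n^{c_0+3}$ coordinates. With $K=n+1$ and $L=1$, define the forms
$$
\Phi_{v,\sigma}(\mu,\phi)=\tfrac12(1-\sigma y)-n\sum_j\mu_{j,1-v_j}.
$$
At $\mu=\mu(z)$, the subtracted term equals $\operatorname{Ham}(z,v)$. By Lemma B.2, the form $\Phi_{v,f_\theta(v)}$ is certified for every $v$.

Let $r$ be the payoff table from Theorem 3.2, and let the loss at state $z$ be $\langle\mu(z),r(a,b)\rangle$. This is a one-step linear game with features $\psi(z,a,b)=\mu(z)\otimes e_a\otimes e_b$. Every state has value at most zero. The quantities $d_{\rm lin}=2nAB$ and $1/\bar\gamma$ are polynomial in $n$.

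Suppose a learner as in the statement exists. Given an oracle $f$, draw independent uniform states $z_t$. After the learner plays $a_t$, draw $u_t\sim\mathsf P_{\Phi_{z_t,f(z_t)}}(\cdot\mid a_t)$ and report the loss $\langle\mu(z_t),u_t\rangle$. Accept with probability $(1+\bar\ell)/2$, where $\bar\ell$ is the average loss.

If $f=f_\theta$, this is a play of the linear game against a stationary opponent. Taking $T$ to be a sufficiently large polynomial in $n$, the regret bound gives $\mathbb E\bar\ell\le\bar\gamma/4$.

If the signs $f(z_t)$ were independent and uniform, (5) would give $\mathbb E\bar\ell=\bar\gamma/2$. A random oracle produces this experiment unless two states coincide, which has probability at most $T^22^{-n}$. The distinguishing advantage is therefore at least $\bar\gamma/8-T^22^{-n}$, contrary to Assumption 2.1. ∎

## Appendix C: Proofs for Section 5

We use the following guarantee for Exp4 [24; 25, Theorem 4.2], rescaled to losses $\ell_t\in[-1,1]^A$. Let $\mathcal E$ be a finite set of experts, where expert $e$ recommends $p_t^e\in\Delta_A$. Losses and recommendations may depend on the past. For every fixed $e$, and hence for every fixed mixture of experts,
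$$
\mathbb E\sum_{t=1}^T\bigl\{\ell_t(a_t)-\langle p_t^e,\ell_t\rangle\bigr\}\le3\sqrt{AT\ln|\mathcal E|}. \tag{13}
$$
To apply it, draw a payoff for every action given $b_t$, and let $\ell_t(a)$ be its inner product with $\lambda_t$.

**Proof of Theorem 5.1.** The distance never exceeds $2$, so in parts 2 and 3 we may assume $A\ln A\le T$.

*Part 1.* There are at most $(3T)^{ABd}$ tables. One of them is within $1/T$ of $r$ in every entry. Its recommendation has expected loss at most $\operatorname{val}(\lambda_t)+2/T$ against every $b$. By (3) and (13), the expected distance is at most
$$
\frac3{\sqrt T}+\frac2T+3A\sqrt{\frac{Bd\ln(3T)}T},
$$
which implies the claim.

*Part 2.* Condition on the start of a stage, and apply (13) with a minimax mixed action for that stage's direction. Each of the at most $2T/m$ stages contributes at most $3\sqrt{mA\ln A}$ to the expected sum in (3). The expected distance is therefore at most
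$$
3\sqrt{m/T}+6\sqrt{A\ln A/m}\le11(A\ln A/T)^{1/4}.
$$

*Part 3.* There are $A^M$ experts. Their weights factor over the $M$ directions, so Exp4 is efficient. Compare with the product mixture that uses a minimax action for each of the $M$ unit vectors.

The function $\operatorname{val}$ is positively homogeneous and $1$-Lipschitz. The comparator's expected loss therefore exceeds $\operatorname{val}(\lambda_t)$ by at most $2\pi/M$ if $d=2$, and by nothing if $d=1$. The expected distance is at most
$$
\frac3{\sqrt T}+3\sqrt{\frac{MA\ln A}T}+\frac{2\pi}M\mathbf 1\{d=2\}.
$$
Substituting $M$ gives the claim.

*Part 4.* Take $m=1$. Form the matrix whose entry is $\langle\lambda_t,r(a,b)\rangle$ if $(a,b)$ has been played before, and $-1$ otherwise. Play a minimax action for this matrix. Its value is at most $\operatorname{val}(\lambda_t)$. The played entry differs from the true loss in at most $AB$ rounds, by at most $2$ each time. Now apply (3).

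*Optimality of $1/2$.* Consider matching pennies with payoffs $\pm e_1$ and target $C=\{0\}$, which is approachable. Against a uniform opponent, every learner receives independent uniform signs times $e_1$. Khintchine's inequality gives $\mathbb E\operatorname{dist}(\bar u_T,C)\ge1/\sqrt{2T}$. ∎
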